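\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\II}{I\!I}
\newcommand{\sgn}{\operatorname{sgn}}

\title{A Short Proof of the Approximation Theorem for the\\ Discrete $p$-Laplacian on a Finite Interval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract}\quad
Li proved that the approximation procedure of Chen, Wang and Zhang converges to the principal eigenvalue of the discrete weighted $p$-Laplacian, $1<p<\infty$, on a finite interval with mixed boundary conditions. We give a short, self-contained proof based on weighted means. It uses neither compactness nor an eigenfunction, and it yields an explicit geometric rate. One side inequality in the original statement is false in general; we give counterexamples and prove a corrected form.

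\medskip
\noindent\textbf{Keywords}\quad Discrete $p$-Laplacian, principal eigenvalue, approximation procedure, inverse iteration, geometric convergence

\noindent\textbf{MSC}\quad 39A12, 34L15, 65F15

\section{Introduction}\label{s-intro}

Chen, Wang and Zhang \cite{CWZ} constructed monotone sequences of upper and lower bounds for the principal eigenvalue of the discrete weighted $p$-Laplacian. Li \cite{Li} then showed that on a finite state space this procedure converges to the eigenvalue, whatever the positive initial function. Our purpose is to prove Li's theorem by a simpler argument.

We keep the notation of these two papers. Let $E=\{0,1,\dots,N\}$ with $N<\infty$, let $1<p<\infty$, and let $p^*=p/(p-1)$, so that $(p-1)(p^*-1)=1$. Fix positive sequences $\mu$ and $\nu$ on $E$ and put $\hat\nu_j=\nu_j^{1-p^*}$. Write $\mu(f)=\sum_{k\in E}\mu_kf_k$ and $\mu[m,n]=\sum_{k=m}^n\mu_k$, and likewise for $\hat\nu$. Every function on $E$ is extended by $f_{N+1}=0$. With $\phi(x)=|x|^{p-1}\sgn x$ and $\nu_{-1}=0$, the $p$-Laplacian is
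\[
\Omega_pf(k)=\nu_k\,\phi(f_{k+1}-f_k)-\nu_{k-1}\,\phi(f_k-f_{k-1}),\qquad k\in E.
\]
As in \cite[\S2]{CWZ}, its principal eigenvalue is defined by
\begin{equation}\label{e-lambda}
\lambda_p=\inf_{f\ne0}\frac{D_p(f)}{\mu(|f|^p)},
\qquad D_p(f)=\sum_{k\in E}\nu_k|f_k-f_{k+1}|^p .
\end{equation}
Finally, for $f>0$ and $i\in E$, set
\[
\II_i(f)=\frac1{f_i^{p-1}}\Bigg[\sum_{j=i}^N\hat\nu_j\bigg(\sum_{k=0}^j\mu_kf_k^{p-1}\bigg)^{p^*-1}\Bigg]^{p-1},
\qquad
\sigma_p=\max_{\ell\in E}\,\mu[0,\ell]\,\hat\nu[\ell,N]^{p-1}.
\]
The words increasing and decreasing are meant in the weak sense.

\begin{theorem}\label{t-main}
Let $N<\infty$ and let $f^{(1)}$ be any positive function on $E$. For $n\ge1$, define $f^{(n+1)}=f^{(n)}\,\II(f^{(n)})^{p^*-1}$ and
\[
\delta_n=\max_{i\in E}\II_i(f^{(n)}),\qquad
\delta_n'=\min_{i\in E}\II_i(f^{(n)}),\qquad
\bar\delta_n=\frac{\mu\big((f^{(n)})^p\big)}{D_p(f^{(n)})}.
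\]
\begin{itemize}
\item[\rm(1)] The sequence $\{\delta_n\}$ decreases, the sequences $\{\delta_n'\}$ and $\{\bar\delta_n\}$ increase, and
\begin{gather*}
0<\delta_n^{-1}\le\lambda_p\le\bar\delta_{n+1}^{-1}\le(\delta_n')^{-1}<\infty,\qquad n\ge1,\\
\lim_{n\to\infty}\delta_n^{-1}=\lim_{n\to\infty}\bar\delta_n^{-1}=\lim_{n\to\infty}(\delta_n')^{-1}=\lambda_p .
\end{gather*}
\item[\rm(2)] With $\theta=\mu_0/\mu[0,N]$, we have
\[
\delta_{n+1}-\delta_{n+1}'\le(1-\theta)(\delta_n-\delta_n'),\qquad n\ge2.
\]
\item[\rm(3)] We have $(\delta_n')^{-1}\le\sigma_p^{-1}<\infty$ for all sufficiently large $n$. This holds for all $n\ge1$ if $f^{(1)}=\hat\nu[\,\cdot\vee\ell,N]$, where $\ell$ attains the maximum defining $\sigma_p$.
\end{itemize}
\end{theorem}

Part (1) contains every assertion of \cite[Theorem 2]{Li} except one: there, $(\delta_n')^{-1}\le\sigma_p^{-1}$ is stated for all $n\ge1$ and all $f^{(1)}>0$. In that generality the inequality is false, as Section \ref{s-ex} shows, and part (3) takes its place. Part (2) is not in \cite{CWZ,Li}. It is the source of the convergence in our proof, and its factor $1-\theta$ depends on neither $p$ nor $\nu$. It also gives the convergence of the inverse iteration \cite[Algorithm 3]{Li}.

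\begin{algorithm}[Inverse iteration]\label{t-algo}
Let $N<\infty$, and let $\|\cdot\|_{\mu,p}$ be the norm of $L^p(\mu)$. Start from $v^{(0)}>0$ with $\|v^{(0)}\|_{\mu,p}=1$. For $n\ge1$, solve
\begin{equation}\label{e-poisson}
-\Omega_pw^{(n)}=\mu\,\phi(v^{(n-1)})\quad\text{on }E,\qquad w^{(n)}_{N+1}=0,
\end{equation}
and put $v^{(n)}=w^{(n)}/\|w^{(n)}\|_{\mu,p}$. Then $z_n=D_p(v^{(n)})$ decreases to $\lambda_p$, and $v^{(n)}$ tends to the unique positive normalized eigenfunction of $\lambda_p$.
\end{algorithm}

The proof in \cite{Li}, inspired by Hynd and Lindgren \cite{HL}, treats the functions first. After showing that $z_n$ decreases, it extracts a convergent subsequence of $\{v^{(n)}\}$, recognizes the limit as an eigenfunction through the equality case of H\"older's inequality, and uses uniqueness to pass to the whole sequence. The variational formulas of \cite{CWZ} are then invoked to identify the eigenvalue.

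A second known route is through matrix norms. In the variables $\nu_j^{1/p}(f_j-f_{j+1})$, the procedure is Boyd's power method \cite{Boyd} for the $\ell^p$-norm of the triangular matrix $\big(\mu_k^{1/p}\nu_j^{-1/p}\mathbf 1_{k\le j}\big)$. Its convergence therefore also follows from nonlinear Perron--Frobenius theory; see \cite[Theorem 2.1]{GHT}. The argument closest to ours is that of Bhaskara and Vijayaraghavan \cite[\S3.2]{BV}. For matrices with all entries positive, they show that the extreme ratios of consecutive iterates approach each other. They locate the norm between these ratios by comparison with a maximizer, which must first be shown to be positive and a fixed point. For $N\ge1$ our matrix has zero entries, so their estimate does not apply to it, and its Birkhoff contraction ratio is $1$ \cite[Theorems 3.1 and 3.2]{GHT}.

Two observations shorten the proof. First, every inner sum in $\II$ contains the point $0$, where the iterates from $f^{(2)}$ on are largest. Thus the classical argument of Markov and Doeblin for a stochastic matrix with a positive column (see \cite{Seneta}) applies directly to the values of $\II$ and closes the gap $\delta_n-\delta_n'$. Second, the common limit does not depend on the initial function, and it dominates the quotient $\bar\delta_1$ of that function. So it equals $1/\lambda_p$ by the definition \eqref{e-lambda}, and no maximizer is needed. The other ingredients are known, and we include their proofs. The monotonicity of $\bar\delta_n$ goes back to \cite{Boyd}, and we obtain it by the two applications of H\"older's inequality used in \cite{HL,Li}. Comparing two functions where their ratio is largest is standard, and appears in \cite[Lemma 3.3]{BV}. The test function in part (3) comes from \cite{CWZ}.

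\section{Examples}\label{s-ex}

The following examples illustrate Theorem \ref{t-main} and explain the restrictions in its part (3). They are not used in the proofs.

\begin{example}
Let $N=1$, $p=2$ and $\mu=\nu=(1,1)$. One step of the procedure sends $(f_0,f_1)$ to $(2f_0+f_1,\,f_0+f_1)$. Here $1/\lambda_2=(3+\sqrt5)/2$, $\sigma_2=2$ and $\theta=1/2$. Table 1 lists the first outputs for $f^{(1)}=(1,2)$.
\begin{center}
Table 1. Outputs for $f^{(1)}=(1,2)$\\[2mm]
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$n$&$f^{(n)}$&$\delta_n'$&$\delta_n$&$\delta_n-\delta_n'$&$\bar\delta_n$\\
\hline
1&$(1,2)$&$3/2$&$4$&$5/2$&$1$\\
2&$(4,3)$&$7/3$&$11/4$&$5/12$&$5/2$\\
3&$(11,7)$&$18/7$&$29/11$&$5/77$&$34/13$\\
4&$(29,18)$&$47/18$&$76/29$&$5/522$&$233/89$\\
\hline
\end{tabular}
\end{center}
The gap closes faster than part (2) guarantees. Note also that $(\delta_1')^{-1}=2/3>1/2=\sigma_2^{-1}$.
\end{example}

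\begin{example}
The inequality $(\delta_n')^{-1}\le\sigma_p^{-1}$ can fail at any prescribed step. Let $N=1$, $p=2$, $\mu=(1,1/\varepsilon)$, $\nu=(1/2,1/\varepsilon)$ and $f^{(1)}=(1,1)$, where $\varepsilon>0$. Then $\sigma_2=2+\varepsilon$, and one step sends $(f_0,f_1)$ to $((2+\varepsilon)f_0+f_1,\,\varepsilon f_0+f_1)$. The ratios $r_n=f_0^{(n)}/f_1^{(n)}$ satisfy $r_{n+1}\le1+2r_n$, so $r_n\le2^n-1$. If $\varepsilon\le2^{-n}$, then
\[
\delta_n'\le\II_1(f^{(n)})=1+\varepsilon r_n<2<\sigma_2 .
\]
\end{example}

\section{Proofs of the results in Section \ref{s-intro}}\label{s-proofs}

For $f>0$, put
\[
S_j(f)=\sum_{k=0}^j\mu_kf_k^{p-1},\qquad
(Tf)_i=\sum_{j=i}^N\hat\nu_j\,S_j(f)^{p^*-1}.
\]
Then $Tf$ is positive and decreasing, $\II(f)=(Tf/f)^{p-1}$, and $f^{(n+1)}=Tf^{(n)}$.

\begin{lemma}\label{t-comp}
Let $f,h>0$ and $0\le a\le b$. If all values of $S(h)/S(f)$ lie in $[a,b]$, then so do all values of $(Th/Tf)^{p-1}$.
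\end{lemma}

\begin{proof}
Raise $aS_j(f)\le S_j(h)\le bS_j(f)$ to the power $p^*-1$, multiply by $\hat\nu_j$, and sum over $j\ge i$.
\end{proof}

The next proposition is the main step.

\begin{proposition}\label{t-gap}
For $n\ge1$, we have $[\delta_{n+1}',\delta_{n+1}]\subset[\delta_n',\delta_n]$. For $n\ge2$, we have $\delta_{n+1}-\delta_{n+1}'\le(1-\theta)(\delta_n-\delta_n')$.
\end{proposition}

\begin{proof}
Let $f=f^{(n)}$ and $g=Tf$. Since $g^{p-1}=f^{p-1}\II(f)$, the ratio
\[
\frac{S_j(g)}{S_j(f)}=\sum_{k=0}^j\frac{\mu_kf_k^{p-1}}{S_j(f)}\,\II_k(f)
\]
is a weighted mean of numbers in $[\delta_n',\delta_n]$. In this mean, $\II_0(f)$ has weight at least $t:=\mu_0f_0^{p-1}/S_N(f)$. Hence, for every $j$, the ratio lies in
\[
\big[\,t\,\II_0(f)+(1-t)\delta_n',\ \ t\,\II_0(f)+(1-t)\delta_n\,\big],
\]
a subinterval of $[\delta_n',\delta_n]$ of length $(1-t)(\delta_n-\delta_n')$. By Lemma \ref{t-comp}, all values of $\II(g)=(Tg/Tf)^{p-1}$ lie in the same subinterval. For $n\ge2$ the function $f$ is decreasing, so $S_N(f)\le\mu[0,N]f_0^{p-1}$, that is, $t\ge\theta$.
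\end{proof}

\begin{proposition}\label{t-energy}
For $n\ge1$, we have $\delta_n'\le\bar\delta_{n+1}\le\delta_n$ and $\bar\delta_n\le\bar\delta_{n+1}$.
\end{proposition}

\begin{proof}
Again let $f=f^{(n)}$ and $g=Tf$, so that $S_j(f)=\nu_j(g_j-g_{j+1})^{p-1}$. For any function $h$, writing $h_k=\sum_{j=k}^N(h_j-h_{j+1})$ and exchanging the sums gives
\begin{equation}\label{e-parts}
\mu(f^{p-1}h)=\sum_{j=0}^N\nu_j(g_j-g_{j+1})^{p-1}(h_j-h_{j+1}).
\end{equation}
In particular, $D_p(g)=\mu(f^{p-1}g)$. Thus
\begin{equation}\label{e-mean}
\bar\delta_{n+1}=\frac{\mu\big(f^{p-1}g\,\II(f)\big)}{\mu(f^{p-1}g)}
\end{equation}
is a weighted mean of the values of $\II(f)$, which proves the first claim. Next, \eqref{e-parts} with $h=g$ and with $h=f$ yields, by H\"older's inequality,
\[
D_p(g)\le\mu(f^p)^{1/p^*}\mu(g^p)^{1/p},\qquad
\mu(f^p)\le D_p(g)^{1/p^*}D_p(f)^{1/p}.
\]
Multiplying these and cancelling, we get $\mu(f^p)D_p(g)\le\mu(g^p)D_p(f)$, which is the second claim.
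\end{proof}

By these two propositions, $\delta_n$ decreases, and $\delta_n'$ and $\bar\delta_n$ increase, to a common limit $L(f^{(1)})\in(0,\infty)$.

\begin{proposition}\label{t-limit}
For every $f>0$, we have $\lambda_p=1/L(f)$.
\end{proposition}

\begin{proof}
Let $f,h>0$, and let $h/f$ be largest at $i$. Then $S(h)/S(f)\le(h_i/f_i)^{p-1}$, so Lemma \ref{t-comp} gives $(Th)_i/(Tf)_i\le h_i/f_i$, that is, $\II_i(h)\le\II_i(f)$. Therefore
\[
\min\II(h)\le\max\II(f).
\]
Applying this to $T^nh$ and $T^nf$ and letting $n\to\infty$, we obtain $L(h)\le L(f)$. By symmetry, $L$ is a constant.

Any $h>0$ may serve as the initial function, and then $\bar\delta_1\le L$ reads
\[
\mu(|h|^p)\le L\,D_p(h).
\]
This extends to $h\ge0$ by continuity, and to all $h$ because $D_p(|h|)\le D_p(h)$. Hence $\lambda_p\ge1/L$ by \eqref{e-lambda}. Conversely, \eqref{e-lambda} gives $\lambda_p\le\bar\delta_n^{-1}\to1/L$.
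\end{proof}

We now have $0<\delta_n'\le\bar\delta_{n+1}\le1/\lambda_p\le\delta_n<\infty$, and parts (1) and (2) of Theorem \ref{t-main} are proved. It remains to treat the comparison with $\sigma_p$ and the algorithm.

\begin{proof}[Proof of Theorem \ref{t-main}\,(3)]
Clearly $\sigma_p>0$. If $N=0$, then $\II_0(f)=\mu_0/\nu_0=\sigma_p$ for every $f>0$, so assume $N\ge1$. Let $\ell$ attain the maximum defining $\sigma_p$ and let $f=\hat\nu[\,\cdot\vee\ell,N]$. Then $S_\ell(f)=\sigma_p$, and $S_j(f)>\sigma_p$ for $j>\ell$. Dropping the terms with $j<\ell$, we find
\[
(Tf)_i\ge\sigma_p^{p^*-1}\,\hat\nu[i\vee\ell,N],\qquad\text{that is,}\qquad\II_i(f)\ge\sigma_p .
\]
So the choice $f^{(1)}=f$ gives $\delta_n'\ge\delta_1'\ge\sigma_p$ for all $n$. Moreover, $\II_0(f)>\sigma_p$, since the sum $(Tf)_0$ has a term with $j\ne\ell$. By \eqref{e-mean}, it follows that $\sigma_p<\bar\delta_2\le1/\lambda_p$. For an arbitrary initial function, $\delta_n'$ tends to $1/\lambda_p$ and hence eventually exceeds $\sigma_p$.
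\end{proof}

\begin{proof}[Proof of Algorithm \ref{t-algo}]
Let $v>0$. Taking partial sums shows that $-\Omega_pw=\mu\,\phi(v)$ is equivalent to $\nu_j\phi(w_j-w_{j+1})=S_j(v)$ for all $j\in E$. As $w_{N+1}=0$, this means $w=Tv$. Since $T(cv)=c\,Tv$ for $c>0$, the choice $f^{(1)}=v^{(0)}$ gives $v^{(n)}=f^{(n+1)}/\|f^{(n+1)}\|_{\mu,p}$. Thus $z_n=\bar\delta_{n+1}^{-1}$, which decreases to $\lambda_p$.

Put $u^{(n)}=\lambda_p^{n(p^*-1)}f^{(n)}$. The positive numbers
\[
\big(u_i^{(n+1)}/u_i^{(n)}\big)^{p-1}=\lambda_p\,\II_i(f^{(n)})
\]
differ from $1$ by at most $\lambda_p(\delta_n-\delta_n')$, which is summable by Proposition \ref{t-gap}. Their product over $n$ therefore converges to a positive number. So $u^{(n)}$ tends to some $u>0$, and $v^{(n)}\to u/\|u\|_{\mu,p}$. Passing to the limit in $u^{(n+1)}=T(\lambda_p^{p^*-1}u^{(n)})$ gives $u=T(\lambda_p^{p^*-1}u)$, that is, $-\Omega_pu=\lambda_p\,\mu\,\phi(u)$. This homogeneous equation determines $u_1,\dots,u_N$ successively from $u_0$, so its solution is unique up to a constant factor.
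\end{proof}

We close this section with a word on the case $N=\infty$. The constant $\theta$ vanishes when $\mu$ has infinite total mass, and Proposition \ref{t-limit} uses a point where $h/f$ is largest. We make no claim about this case, which was left open in \cite{Li}.

\section{The dual boundary condition (DN-case)}

Now let $E=\{1,\dots,N\}$ with $1\le N<\infty$, and impose $f_0=0$ and $\nu_{N+1}=0$. The operator and its energy become
\[
\Omega_pf(k)=\nu_{k+1}\,\phi(f_{k+1}-f_k)-\nu_k\,\phi(f_k-f_{k-1}),\qquad
D_p(f)=\sum_{k=1}^N\nu_k|f_k-f_{k-1}|^p .
\]
The eigenvalue $\lambda_p$ is again the infimum of $D_p(f)/\mu(|f|^p)$ over $f\ne0$, and
\[
\II_i(f)=\frac1{f_i^{p-1}}\Bigg[\sum_{j=1}^i\hat\nu_j\bigg(\sum_{k=j}^N\mu_kf_k^{p-1}\bigg)^{p^*-1}\Bigg]^{p-1},
\qquad
\sigma_p=\max_{\ell\in E}\,\mu[\ell,N]\,\hat\nu[1,\ell]^{p-1}.
\]
The following result recovers \cite[Theorem 12 and Algorithm 13]{Li}, with the same correction concerning $\sigma_p$.

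\begin{theorem}
In the DN-case with $N<\infty$, Theorem \ref{t-main} holds with $\theta=\mu_N/\mu[1,N]$ in part {\rm(2)} and with $f^{(1)}=\hat\nu[1,\cdot\wedge\ell\,]$ in part {\rm(3)}. The conclusions of Algorithm \ref{t-algo} hold with the boundary condition $w_0^{(n)}=0$ in \eqref{e-poisson}.
\end{theorem}

\begin{proof}
Put $\tilde\mu_k=\mu_{N-k}$, $\tilde\nu_k=\nu_{N-k}$ and $\tilde f_k=f_{N-k}$. Then $\tilde f_N=0$ and $\tilde\nu_{-1}=0$. This reflection carries $\Omega_p$, $D_p$, $\lambda_p$, $\II$ and $\sigma_p$ to the objects of Section \ref{s-intro} for the weights $\tilde\mu,\tilde\nu$ on $\{0,\dots,N-1\}$, where the assertions have been proved.
\end{proof}

\end{document}
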